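# On the critical bandwidth of robust nonparametric regression for a functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel M-estimator of a regression function when the regressor takes values in a separable Banach space. Its law is only known to be absolutely continuous with respect to a Gaussian measure whose small ball function is of order $h^{-\tau}$. Under standard conditions on the score, the kernel and the model, we find the critical value of $\eta$ above which the bandwidth $\eta(\log n)^{-1/\tau}$ gives almost complete convergence, at almost every curve, for all such laws. It is determined by the least mutual information between two copies of the Gaussian vector that stay close to each other. The proof rests on sharp bounds for small ball probabilities at typical centres under an absolutely continuous change of measure. For fractional Brownian motion in $L^p$, $2\le p\le\infty$, the critical value is strictly larger than that of the Gaussian law itself. For $p=2$ we compute it explicitly.

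## 1 Introduction

A kernel estimator can only work if the ball around the curve of interest contains observations. This paper determines how large that ball must be when the law of the regressor is only known to be absolutely continuous with respect to a Gaussian measure. The question comes from Azzedine, Laksaci and Ould-Saïd (2008), who extended the kernel M-estimator of Collomb and Härdle (1986) to functional data and gave its almost complete (a.co.)¹ rate. Following Ferraty *et al.* (2006), they remark that for a law absolutely continuous with respect to Wiener measure, a suitable bandwidth $\eta(\log n)^{-1/2}$ gives the rate $(\log n)^{-b/2}$, where $b$ is the Hölder exponent of the model in the uniform norm. The constant $\eta$ is left unspecified, but it matters. If a ball of radius $h$ has probability $\exp(-\kappa/h^2)$, the window contains $n^{1-\kappa/\eta^2}$ curves on average. Which values of $\eta$ are suitable for every such law?

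For a Gaussian measure $\mu$ itself, small balls at typical centres were studied by Dereich (2003) and Dereich and Lifshits (2005). Their constants would carry over to every $\nu\ll\mu$ if Lebesgue's differentiation theorem held. That theorem can fail in infinite dimension (Preiss (1981), Preiss *et al.* (2021)). Wang *et al.* (2026) recently showed that, for indicator functions on a Hilbert space, it holds exactly when the number of covariance eigenvalues in $(t,2t]$ is bounded in $t$. This excludes Brownian motion. These results concern whether the ratio of the $\nu$- and $\mu$-measures of a small ball converges to the density. To our knowledge, the exact exponential size that this ratio can reach has not been determined.

We show that the small ball exponent of $\nu$ lies between two information-theoretic constants of $\mu$, and that both are attained by laws equivalent to $\mu$. This holds for any norm in which the small ball function of $\mu$ has polynomial order. For Wiener measure in $L^2[0,1]$, whose own threshold is $\eta=0.5303\ldots$, the thresholds of the equivalent laws fill the interval
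$$\Big[\tfrac{\sqrt2}{\pi},\ \tfrac{\sqrt2}{\pi}\,\mathrm{agm}(1,\sqrt2)\Big]=[0.4501\ldots,\ 0.5393\ldots],$$
where agm is the arithmetic-geometric mean.

Section 2 describes the model and Section 3 contains the general results, which are discussed in Section 4. Section 5 treats fractional Brownian motion. The remaining proofs are in the Appendix.

¹ We write $U_n=O(u_n)$ a.co. if $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C>0$.

## 2 The model

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,\|\cdot\|)$ is a separable Banach space, and let $\nu$ be the law of $X$. Given $x\in\mathcal F$ and a score $\psi_x$, put
$$\Psi_x(t,u)=\mathbb E[\psi_x(Y-t)\mid X=u].$$
The parameter $\theta_x$ is the zero of $\Psi_x(\cdot,x)$. Its estimator $\widehat\theta_x$ is the zero of
$$t\longmapsto\sum_{i=1}^nK\big(\|x-X_i\|/h_K\big)\,\psi_x(Y_i-t).\tag{1}$$
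If the closed ball $B(x,h_K)$ contains no $X_i$, the estimator is undefined and its error is counted as infinite.

Let $\mu$ be a centred Gaussian measure on $\mathcal F$. Replacing $\mathcal F$ by a closed subspace, we assume that $\mu$ has full support. For a probability $Q$, write $Q_G=Q(\cdot\mid G)$ and
$$\ell_Q(x,h)=-\log Q(B(x,h)).$$
The small ball function of $\mu$ is $\varphi(h)=\ell_\mu(0,h)$.

An *$h$-self-coupling* of $Q$ is a pair $(Z,Z')$ of variables of law $Q$ with $\|Z-Z'\|\le h$ a.s. With $I$ denoting mutual information, define
$$R_-(h)=\inf\{I(Z;Z'):Z\sim\mu,\ \|Z-Z'\|\le h\text{ a.s.}\},$$
$$R_+(h)=\inf\{I(Z;Z'):(Z,Z')\text{ is an $h$-self-coupling of }\mu\}.$$
These are the rate-distortion function of $\mu$ and its "perfect realism" version (Blau and Michaeli (2019)), both with an almost sure constraint.

If $\|Z-Z'\|\le h$ a.s. and $Z'\sim Q$, the conditional law of $Z'$ given $Z$ is carried by $B(Z,h)$. Hence
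$$I(Z;Z')\ge\mathbb E\,\ell_Q(Z,h).\tag{2}$$

## 3 Main results

We use the following assumptions. The constants in (H3) may depend on $x$.

**(H1)** There are $\tau,C>0$ such that $C^{-1}h^{-\tau}\le\varphi(h)\le Ch^{-\tau}$ for $0<h\le1$.

**(H2)** $\psi_x$ is bounded, continuous, strictly increasing and takes both signs.

**(H3)** There are $b,c,C>0$ such that $|\Psi_x(t,u)-\Psi_x(t,x)|\le C\|u-x\|^b$ and $|\Psi_x(t,x)|\ge c|t-\theta_x|$ for $(t,u)$ near $(\theta_x,x)$.

**(H4)** $K$ is measurable, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$.

Put
$$\kappa_-=\liminf_{h\to0}h^\tau R_-(h),\qquad\kappa_+=\limsup_{h\to0}h^\tau R_+(h),\qquad\eta_\pm=\kappa_\pm^{1/\tau}.$$
Inequality (2), with $Z$ and $Z'$ exchanged, and Anderson's inequality give $R_-\ge\varphi$. Together with Lemma 6.1(b), this shows that $0<\kappa_-\le\kappa_+<\infty$ under (H1). We say that $\mu$ is *regular* if $h^\tau R_-(h)$ and $h^\tau R_+(h)$ both converge.

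**Theorem 1** *Assume (H1).*

*(i) For every probability $\nu\ll\mu$ and $\nu$-almost every $x$,*
$$\kappa_-\le\liminf_{h\to0}h^\tau\ell_\nu(x,h)\le\limsup_{h\to0}h^\tau\ell_\nu(x,h)\le\kappa_+.\tag{3}$$

*(ii) There are laws $\nu_-$ and $\nu_+$ equivalent to $\mu$ for which, respectively, the first and the last inequality in (3) is an equality almost everywhere. The density of $\nu_+$ is bounded.*

*(iii) If $\mu$ is regular, then for each $\kappa\in[\kappa_-,\kappa_+]$ there is a law $\nu$ equivalent to $\mu$ such that $h^\tau\ell_\nu(x,h)\to\kappa$ for almost every $x$.*

**Proof.** Throughout the paper we put
$$r=h^{-\tau},\qquad\varepsilon=r^{-1/32}.$$
In the following statements $h$ is small, and the constants $c,C>0$ and the terms $o(r)$ depend only on $\mu$ and the norm. The main work is in the first lemma.

**Lemma 3.1** *There are a Borel set $A_h$ with $\mu(A_h)\ge1-e^{-c\sqrt r}$ and a number $M_h$ with $|M_h|\le Cr$ such that:*

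*(a) $\mu\big(A_h\cap B(x,(1-2\varepsilon)h)\big)\le e^{-2M_h+o(r)}$ for all $x\in A_h$;*

*(b) for every Borel set $G$ with $\mu(G)\ge e^{-r^{1/4}}$, the law $\mu_G$ has a $(1+4\varepsilon)h$-self-coupling with information at most $2M_h+o(r)$.*

**Corollary 3.2** *We have*
$$R_+((1+4\varepsilon)h)-o(r)\le2M_h\le R_+((1-2\varepsilon)h)+o(r).$$
*Hence $2h^\tau M_h$ and $h^\tau R_+(h)$ have the same upper and lower limits.*

**Lemma 3.3** *Let $Q$ be any probability on $\mathcal F$. If $\mu\{x:\ell_Q(x,h)\le a\}\ge e^{-\sqrt r}$, then $R_-((1+\varepsilon)h)\le a+o(r)$.*

**Lemma 3.4** *There is a finite set $\Gamma_h\subset\mathcal F$ such that*
$$\log\#\Gamma_h\le R_-(h)+o(r),\qquad\mu\{x:\mathrm{dist}(x,\Gamma_h)>(1+\varepsilon)h\}\le e^{-\sqrt r}.$$

Let $h_k=1/k$, with corresponding $r_k$ and $\varepsilon_k$. All sums over $k$ start at a large index. By monotonicity, the upper and lower limits of $h^\tau\ell_Q(x,h)$ and $h^\tau R_\pm(h)$ can be computed along any sequence asymptotic to $h_k$.

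(i) Fix $\zeta>0$ and apply Lemma 3.3 with $a=(\kappa_--\zeta)r_k$. The Borel–Cantelli lemma then gives the first inequality in (3). It holds $\mu$-almost everywhere, and for every probability in place of $\nu$.

For the last inequality, let $F=\{d\nu/d\mu\ge1/j\}$ and
$$G_k=\Big\{x\in F:\ \mu\big(F\cap B(x,(1+4\varepsilon_k)h_k)\big)\le e^{-(\kappa_++\zeta)r_k}\Big\}.$$
Suppose that $\mu(G_k)\ge\exp(-r_k^{1/4})$. By (2), every $(1+4\varepsilon_k)h_k$-self-coupling of $\mu_{G_k}$ has information at least $(\kappa_++\zeta)r_k-r_k^{1/4}$. For large $k$ this contradicts Lemma 3.1(b) and Corollary 3.2. So almost every $x\in F$ lies in only finitely many $G_k$. Since $\nu\ge j^{-1}\mu(F\cap\cdot)$, it remains to let $\zeta\to0$ and $j\to\infty$.

(ii) The sets $A^{(j)}=\bigcap_{k\ge j}A_{h_k}$ increase to a set of full measure. Let $\nu_+$ have $\mu$-density proportional to $\sum_je^{-r_j^2}\mathbb 1_{A^{(j)}}$, which is bounded and almost everywhere positive. Separating the terms $j\le k$ and $j>k$, Lemma 3.1(a) gives, for almost every $x$ and large $k$,
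$$\nu_+\big(B(x,(1-2\varepsilon_k)h_k)\big)\le e^{-2M_{h_k}+o(r_k)}+Ce^{-r_k^2/2}.\tag{4}$$
With Corollary 3.2 and (i), this proves the assertion on $\nu_+$. If $\mu$ is regular, it also gives $h^\tau\ell_{\nu_+}(x,h)\to\kappa_+$.

Let $Q_k$ be the average of the laws $\nu_+(\cdot\mid B(y,\varepsilon_kh_k))$ over $y\in\Gamma_{h_k}$. For $a\ge0$, let $\nu^a$ be the probability proportional to
$$\nu_++\sum_kk^{-2}e^{-ar_k}Q_k.$$
It is equivalent to $\mu$. By Lemma 3.4, for almost every $x$ and large $k$,
$$\ell_{\nu^a}(x,(1+2\varepsilon_k)h_k)\le R_-(h_k)+ar_k+o(r_k).\tag{5}$$
Thus we can take $\nu_-=\nu^0$.

(iii) Take $\nu=\nu^a$ with $a=\kappa-\kappa_-$. By (5), the upper limit is at most $\kappa$.

Fix $\zeta\in(0,1)$ and apply Lemma 3.3 to the uniform law on $\Gamma_{h_k}$, at radius $(1-\zeta/2)h_k$. Since $\kappa_-(1-\zeta/2)^{-\tau}>\kappa_-$, the points within that distance of $\Gamma_{h_k}$ have measure at most $e^{-\sqrt{r_k}}$ for large $k$. So for almost every $x$ there is $k(x)$ such that
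$$Q_k(B(x,(1-\zeta)h_k))=0\quad\text{for }k\ge k(x).$$
Each $Q_k$ with $k<k(x)$ is bounded by a multiple of $\nu_+$. Any other $Q_k$ that charges $B(x,h)$ has $r_k\ge(1-\zeta)^\tau r$. Therefore
$$\nu(B(x,h))\le C_x\,\nu_+(B(x,h))+e^{-a(1-\zeta)^\tau r}\sum_kk^{-2}Q_k(B(x,h)).$$
The first term is $e^{-(\kappa_++o(1))r}$. The last sum is at most $e^{-(\kappa_--o(1))r}$, by the first paragraph of the proof of (i). Letting $\zeta\to0$ shows that the lower limit is at least $\kappa$. ∎

**Theorem 2** *Assume (H1) and (H4), assume (H2) and (H3) at $\nu$-almost every $x$, and let $h_K=\eta(\log n)^{-1/\tau}$.*

*(i) If $\eta>\eta_+$, then for every $\nu\ll\mu$ and $\nu$-almost every $x$,*
$$\widehat\theta_x-\theta_x=O\big((\log n)^{-b/\tau}\big)\quad a.co.$$

*(ii) If $\eta<\eta_+$ and $\nu=\nu_+$, there is a sequence of sample sizes along which $\mathbb P(\widehat\theta_x\text{ is defined})\to0$ for almost every $x$.*

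*(iii) If $\eta<\eta_-$, then $\mathbb P(\widehat\theta_x\text{ is defined})\to0$ for every $\nu\ll\mu$ and $\nu$-almost every $x$.*

*(iv) If $\mu$ is regular and $\eta_0\in[\eta_-,\eta_+]$, there is a law equivalent to $\mu$ for which the conclusion of (i) holds when $\eta>\eta_0$, and that of (iii) holds when $\eta<\eta_0$.*

**Proof.** Write $h=h_K$ and $\phi=\nu(B(x,h))$. Then
$$n\phi=n^{1-\eta^{-\tau}h^\tau\ell_\nu(x,h)}.$$
In case (i), Theorem 1 gives $n\phi\ge n^\zeta$ for some $\zeta>0$ and all large $n$. Take $t=\theta_x+Lh^b$ with $L$ a large constant. By (H2)–(H4), the summands in (1) are bounded, have variance at most $C\phi$, and have mean at most $-\phi h^b$. By Bernstein's inequality, the sum is nonnegative with probability at most $\exp(-cn\phi h^{2b})$, which is summable. When the sum is negative, $\widehat\theta_x$ is defined and smaller than $t$. The argument at $\theta_x-Lh^b$ is symmetric.

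The estimator is defined with probability at most $n\phi$, which gives (iii). For (ii), take a subsequence along which $2M_{h_k}/r_k\to\kappa_+$, and use (4) with $n_k=\lceil\exp(\eta^\tau(1-2\varepsilon_k)^{-\tau}r_k)\rceil$. Part (iv) follows by the same arguments from Theorem 1(iii). ∎

## 4 Comments

1. *Remarks on the functional variable.* If $d\nu/d\mu$ and its reciprocal have moments of all orders, Hölder's inequality gives $\ell_\nu\sim\ell_\mu$, and the threshold is that of $\mu$. This covers Brownian motion with a bounded drift. The laws $\nu_\pm$ are specially constructed, and they mark the limits of what absolute continuity alone can guarantee.

2. *Remarks on the density theorem.* For Wiener measure in the uniform or $L^2$ norm, $h^2\ell_\mu(x,h)$ converges almost everywhere to a constant $\kappa_\mu$ (Dereich and Lifshits (2005), Dereich (2003)). Theorem 1 applied to $\mu_A$ shows that, for every Borel set $A$ and almost every $x\in A$,
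$$\frac{\mu(A\cap B(x,h))}{\mu(B(x,h))}\ge\exp\Big(-\frac{\kappa_+-\kappa_\mu+o(1)}{h^2}\Big).$$
By Lemma 3.1(a) and Theorem 3 below, $\kappa_+>\kappa_\mu$ and equality holds for the sets $A^{(j)}$, whose measure tends to one. This is a sharp substitute for Lebesgue's density theorem.

3. *Remarks on the score function.* Azzedine *et al.* (2008) require $\psi_x$ to be bounded with $|\psi_x'|$ bounded away from zero on $\mathbb R$. These two conditions are incompatible. The local slope condition in (H3) replaces the second one.

4. *Remarks on the method.* Lemmas 3.3 and 3.4 are Gaussian analogues of pointwise source coding theorems (see Kontoyiannis (2000)). The first uses the transportation method of Marton (1986). The closest result to Lemma 3.1 that we know is in Bai *et al.* (2020), where information-constrained transport bounds the intersection of a set with a random cap of the Euclidean sphere. For a general norm we use instead a damped Schrödinger potential and a reflection about the midpoint. The convexity argument for the potential is adapted from Fathi *et al.* (2020), and the use of Ehrhard's inequality from Paouris and Valettas (2018). Conditioning on the midpoint is in the spirit of the decomposition of symmetric laws in Hązła *et al.* (2018).

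5. *Remarks on what is left open.* We do not treat the boundary case $\eta=\eta_+$. In the uniform norm, we prove regularity only for Brownian motion, and we do not obtain numerical values of $\kappa_\pm$.

## 5 The fractional Brownian case

Let $\mu$ be the law of fractional Brownian motion on $[0,1]$, with $\mathbb E|X(t)-X(u)|^2=|t-u|^\delta$ and $0<\delta<2$. Take $\mathcal F=L^p[0,1]$ if $2\le p<\infty$, and the continuous functions vanishing at $0$ if $p=\infty$. The covariance eigenvalues in $L^2$ satisfy (Bronski (2003))
$$\lambda_j\sim c_\delta\,j^{-\alpha},\qquad\alpha=1+\delta,\qquad c_\delta=\pi^{-\alpha}\,\Gamma(\alpha)\sin(\pi\delta/2).$$
Hypothesis (H1) holds with $\tau=2/\delta$ for $p=2$ and $p=\infty$ (Bronski (2003), Li and Shao (2001)), and hence for every $p$ in between.

**Theorem 3** *(i) For $2\le p\le\infty$ and $\mu$-almost every $x$,*
$$\kappa_-<\liminf_{h\to0}h^\tau\ell_\mu(x,h)\le\limsup_{h\to0}h^\tau\ell_\mu(x,h)<\kappa_+.$$

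*(ii) If $\delta=1$ and $p=\infty$, then $\mu$ is regular.*

*(iii) If $p=2$, then $\mu$ is regular and, with $\mathrm B$ the Beta function,*
$$\eta_\pm^2=\frac{2c_\delta}{\delta}J_\pm^{\,\alpha},\qquad J_-=\frac\alpha2,\qquad J_+=\frac12\,\mathrm B\Big(1-\frac1{2\alpha},\frac1\alpha\Big).$$

In particular, in the uniform norm there are bandwidths $\eta(\log n)^{-1/2}$ that work for Wiener measure and fail for an equivalent law with bounded density.

For Brownian motion in $L^2$ we have $J_-=1$ and $J_+=\mathrm{agm}(1,\sqrt2)=1.19814\ldots$. The table compares the resulting constants with that of Wiener measure, which comes from Dereich (2003).

| Law | Exponent $\kappa$ | Threshold $\sqrt\kappa$ |
|---|---|---|
| $\nu_-$ | $2/\pi^2\approx0.2026$ | $0.4502$ |
| Wiener measure | $9/32\approx0.2813$ | $0.5303$ |
| $\nu_+$ | $2J_+^2/\pi^2\approx0.2909$ | $0.5394$ |

## 6 Appendix

Let $(\mathcal H,|\cdot|)$ be the Cameron–Martin space of $\mu$ and $\mathcal H_1$ its unit ball. We write $D$ for relative entropy, $H$ for Shannon entropy, $W_2$ for the quadratic transport distance in the norm $|\cdot|$, and $\Phi$ for the normal distribution function. We use the following results; see Bogachev (1998) for (G1)–(G3).

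**(G1)** (Anderson, Cameron–Martin) For $x\in\mathcal F$ and $v\in\mathcal H$, $\ell_\mu(x,t)\ge\varphi(t)$ and $\ell_\mu(v,t)\le\varphi(t)+|v|^2/2$.

**(G2)** (Borell) If $A$ is closed and $\mu(A)\ge e^{-a}$, then $\mu\big(A+(\sqrt{2a}+\sqrt{2u})\mathcal H_1\big)\ge1-e^{-u}$.

**(G3)** (Ehrhard) For the standard Gaussian law $\gamma$ on $\mathbb R^N$, the map $A\mapsto\Phi^{-1}(\gamma(A))$ is concave under Minkowski combinations of convex sets.

**(G4)** (Talagrand (1996), Bobkov and Ledoux (2000)) Suppose that $P$ has density $e^{-U}$ on $\mathbb R^N$, with $U-a|x|^2/2$ convex and possibly infinite. Then $W_2^2(Q,P)\le(2/a)D(Q\|P)$ for every $Q$. The same holds for $P=\mu$ with $a=1$ (Feyel and Üstünel (2004)).

We also use the following elementary facts. The information $I(Z;Z')$ is at most the relative entropy of the law of $(Z,Z')$ with respect to any product law. For a countably valued $J$,
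$$I(Z;(Z',J))\le I(Z;Z')+H(J),\qquad|I(Z;Z')-I(Z;Z'\mid J)|\le H(J).\tag{6}$$
If $J$ is integer valued, then $H(J)\le2+\log(1+\mathbb E|J|)$.

**Lemma 6.1** *Assume (H1).*

*(a) For every $a\ge0$, the set $a\mathcal H_1$ is covered by $\exp(r^{1/8}a^2/2+o(r))$ balls of radius $\varepsilon h$. If $S$ is $\mathcal H$-valued and $\mathbb E|S|^2\le Cr^{3/4}$, there is a countably valued function $[S]$ of $S$ with $\|S-[S]\|\le\varepsilon h$ and $H([S])=o(r)$.*

*(b) For each integer $j\ge0$, a set of $\mu$-measure at least $1-e^{-r-j}$ is covered by $e^{C(r+j)}$ balls of radius $h/2$. Every probability $Q\le\mu/q$ has an $h$-self-coupling with information at most $C(r+\log(1/q))$.*

*(c) If $Z\sim\mu$ and $q=\mathbb P(\|Z-Z'\|>h)\to0$ as $h\to0$, then $R_-(h)\le I(Z;Z')+o(r)$. If $(Z,Z')$ is exchangeable, the same holds for $R_+(h)$.*

**Proof.** We use the packing argument of Kuelbs and Li (1993). Points of $La\mathcal H_1$ at mutual distance more than $2t$ are centres of disjoint balls of radius $t$. So by (G1), $a\mathcal H_1$ is covered by at most
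$$\exp\big(L^2a^2/2+\varphi(t)\big)\tag{7}$$
balls of radius $2t/L$.

(a) Take $L=\varepsilon^{-2}$ and $t=h/(2\varepsilon)$. Then $\varphi(t)\le C(1+\varepsilon^\tau r)=o(r)$. Put $J=\lceil|S|^2\rceil$, and let $[S]$ be the centre of the first ball containing $S$ in the covering of $\sqrt J\,\mathcal H_1$. Then
$$H([S])\le H(J)+r^{1/8}\mathbb EJ/2+o(r)=o(r).$$

(b) Apply (G2) to $B(0,h/4)$ with $u=r+j$, and then (7) with $L=1$ and $t=h/8$. This gives the coverings. List all their balls in order of increasing $j$, label each point by the first ball containing it, and let $J$ be the level of that ball. Then $Q(J>j)\le e^{-j}/q$, so $\mathbb E_QJ\le\log(1/q)+3$. The label therefore has entropy at most $C(r+\log(1/q))$ under $Q$. Take $Z,Z'$ of law $Q$, with the same label and conditionally independent given it.

(c) On the event $\|Z-Z'\|>h$, the conditional law of $Z$ is at most $\mu/q$. Replace the conditional law of the pair on this event by the self-coupling from (b). By (6), the information increases by at most
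$$2\log2+Cq(r+\log(1/q))=o(r).$$
The first marginal is unchanged, and so is the second if the pair is exchangeable. ∎

**Proof of Lemma 3.1**

*Step 1: reduction to finite dimension.* Expand $x=\sum_j\xi_j(x)e_j$, where $(e_j)$ is an orthonormal basis of $\mathcal H$ and the $\xi_j$ are independent standard normal variables under $\mu$. The series converges almost surely in $\mathcal F$. Choose $N$ so that $\Pi x=\sum_{j\le N}\xi_j(x)e_j$ satisfies
$$\mu(\|x-\Pi x\|>\varepsilon h)\le e^{-r}.$$
Identify the range of $\Pi$ with $\mathbb R^N$. The image of $\mu$ is then the standard Gaussian law $\gamma$. By Anderson's inequality its small ball function is at most $\varphi$, so the coverings in Lemma 6.1(b) exist for $\gamma$ with constants independent of $N$. Put
$$B=\{z\in\mathbb R^N:\|z\|\le h\},\qquad s=1-r^{-1/4}.$$

*Step 2: a convex potential.* Let $\mathcal C$ be the class of functions $U:\mathbb R^N\to\mathbb R$ such that $U$ and $|x|^2/2-U$ are convex. Put
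$$TU(x)=-\log\int_{x+B}e^U\,d\gamma.$$
If $U\in\mathcal C$, then $e^U\gamma$ is log-concave, so $TU$ is convex by Prékopa's theorem. Moreover,
$$\frac{|x|^2}2-TU(x)=\log\int_Be^{U(x+z)-\langle x,z\rangle}\,d\gamma(z)$$
is convex by Hölder's inequality. Thus $T\mathcal C\subset\mathcal C$.

Set $V_0=0$ and $V_{k+1}=T(sV_k)\in\mathcal C$. By induction,
$$|V_{k+1}(x)-V_k(x)|\le s^k\sup_{x+kB}|V_1|.$$
Since $0\le V_1(x)\le V_1(0)+|x|^2/2$ and $B$ is bounded, $V_k$ converges locally uniformly. The limit $V\in\mathcal C$ satisfies
$$e^{-V(x)}=\int_{x+B}e^{sV}\,d\gamma.\tag{8}$$
It lies between an affine and a quadratic function, so the integrals below are finite.

Let $\Lambda=\int e^{-(1-s)V}d\gamma$ and
$$P(dx,dy)=\Lambda^{-1}\mathbb 1_B(x-y)\,e^{sV(x)+sV(y)}\gamma(dx)\gamma(dy).$$
By (8), $P$ is a symmetric probability with marginals $\rho=\Lambda^{-1}e^{-(1-s)V}\gamma$.

*Step 3: concentration of $V$.* Both
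$$D(P\|\gamma\otimes\gamma)=2s\!\int V d\rho-\log\Lambda\quad\text{and}\quad D(\rho\|\gamma)=-(1-s)\!\int V d\rho-\log\Lambda$$
are nonnegative. Whatever the sign of $\int Vd\rho$, it follows that $\Lambda\le1$. Let
$$g(u)=\inf\{t:\gamma(V\le t)\ge\Phi(u)\},\qquad M=M_h=g(0).$$
Since $\gamma(V\le M)\ge1/2$,
$$0\le-\log\Lambda\le(1-s)M+\log2.\tag{9}$$
In particular $M\ge-r^{1/4}$.

Let $E\subset\mathbb R^N$ be a Borel set of $\|\cdot\|$-diameter at most $h$, and suppose that $m_E=\int_Ee^{sV}d\gamma>0$. By (8), $e^{-V}\ge m_E$ on $E$. Hence $m_E\le m_E^{-s}$, that is, $m_E\le1$. The covering in Lemma 6.1(b) with $j=0$ now gives
$$\gamma(V>t)\le e^{-r}+e^{Cr-st}.$$
As $2e^{-r}\le\Phi(-\sqrt r)$ for large $r$, we obtain $M\le g(\sqrt r)\le Cr$.

The sublevel sets of $V$ are convex, so (G3) shows that the nondecreasing function $g$ is convex. By the bounds on $g(0)$ and $g(\sqrt r)$, its slope on $(-\infty,\sqrt r/2]$ is at most $C\sqrt r$. Under $\gamma$, the variable $V$ has the law of $g(\xi)$ with $\xi$ standard normal. Therefore
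$$\gamma\big(|V-M|>r^{3/4}\big)\le e^{-c\sqrt r},\qquad\Lambda e^{(1-s)M}\le\mathbb Ee^{Cr^{1/4}|\xi|}\le e^{C\sqrt r}.\tag{10}$$

*Step 4: proof of (a).* Define
$$A_h=\{x:\ \|x-\Pi x\|\le\varepsilon h,\ |V(\Pi x)-M|\le r^{3/4}\}.$$
It has the required measure by (10). If $x,y\in A_h$ and $\|x-y\|\le(1-2\varepsilon)h$, then $\Pi y\in\Pi x+B$. So by (8), the measure in (a) is at most
$$e^{-s(M-r^{3/4})}e^{-V(\Pi x)}\le e^{-2M+Cr^{3/4}}.$$

*Step 5: a pair with the right first marginal.* We first prove (b) for sets $G\subset A_h$ with $\mu(G)\ge e^{-\sqrt r}$. Let $\sigma$ be the image of $\mu_G$ under $\Pi$. Then $\sigma\le e^{\sqrt r}\gamma$, and $\sigma$ is carried by $\{|V-M|\le r^{3/4}\}$. By (10),
$$w:=d\sigma/d\rho\le e^{C\sqrt r}.$$
Let $(Z,Z_1)$ have law $w(x)P(dx,dy)$. Then $Z\sim\sigma$, and the law $\sigma_1$ of $Z_1$ is at most $e^{C\sqrt r}\rho$. Hence
$$0\le D(\sigma_1\|\gamma)\le C\sqrt r-(1-s)\mathbb EV(Z_1)-\log\Lambda.$$
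With (9), this gives $\mathbb EV(Z_1)\le M+Cr^{3/4}$. Comparing the law of the pair with $\gamma\otimes\gamma$, we get
$$I(Z;Z_1)\le C\sqrt r+s\,\mathbb EV(Z)+s\,\mathbb EV(Z_1)-\log\Lambda\le2M+Cr^{3/4}.\tag{11}$$

*Step 6: reflection about the midpoint.* We now correct the second marginal without increasing the bound $h$ on the distance. Under $P$, the conditional law $P_m$ of $x$ given $(x+y)/2=m$ has density proportional to
$$\mathbb 1\{\|x-m\|\le h/2\}\,e^{-U(x)-U(2m-x)},\qquad U(x)=|x|^2/2-sV(x).$$
It is invariant under $x\mapsto2m-x$. Since $V\in\mathcal C$, it satisfies (G4) with $a=2(1-s)$.

Let $Q_m$ and $Q_m'$ be the conditional laws of $Z$ and $Z_1$ given $(Z+Z_1)/2=m$. They are reflections of each other, so they are at the same distance from $P_m$. Thus
$$W_2^2(Q_m,Q_m')\le4W_2^2(Q_m,P_m)\le4r^{1/4}D(Q_m\|P_m).$$
By the chain rule, $\mathbb E\,D(Q_m\|P_m)\le\mathbb E\log w(Z)\le C\sqrt r$.

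Choose optimal couplings of $Q'_m$ and $Q_m$ measurably in $m$ (Villani (2009), Corollary 5.22). We obtain a variable $Z_2$ with conditional law $Q_m$ given the midpoint, such that
$$\mathbb E|Z_2-Z_1|^2\le Cr^{3/4}.$$
Then $Z_2\sim\sigma$. Also $\|Z-Z_2\|\le h$, because both points are within $h/2$ of the midpoint.

*Step 7: rounding.* Put $Z_3=Z_1+[Z_2-Z_1]$, as in Lemma 6.1(a), so that $\|Z_3-Z_2\|\le\varepsilon h$. Draw $Z_4$ from the conditional law of $Z_2$ given $Z_3$, independently of everything else given $Z_3$. Then $Z_4\sim\sigma$ and $\|Z-Z_4\|\le(1+2\varepsilon)h$. By (6) and (11),
$$I(Z;Z_4)\le I(Z;Z_3)\le I(Z;Z_1)+H([Z_2-Z_1])\le2M+o(r).$$
Lift $Z$ and $Z_4$ independently to $\mathcal F$, using the conditional law of $\mu_G$ given $\Pi$. This does not increase the information. Since $G\subset A_h$, it adds at most $2\varepsilon h$ to the distance. We have obtained the required self-coupling.

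Finally, let $G$ be any Borel set with $\mu(G)\ge e^{-r^{1/4}}$. Then $q=\mu_G(A_h^c)\le e^{r^{1/4}-c\sqrt r}\to0$. Use the coupling just constructed for $\mu_{G\cap A_h}$ and that of Lemma 6.1(b) for $\mu_{G\setminus A_h}$, and mix them with weights $1-q$ and $q$. By (6), the additional information is at most $\log2+Cq(r+\log(1/q))=o(r)$. ∎

**Proof of Corollary 3.2**

The first inequality is Lemma 3.1(b) with $G=\mathcal F$. For the second, let $Q$ be the law of a $(1-2\varepsilon)h$-self-coupling of $\mu$, and let
$$E=\{(x,y)\in A_h\times A_h:\|x-y\|\le(1-2\varepsilon)h\}.$$
Then $Q(E)\ge1-2e^{-c\sqrt r}$, while $(\mu\otimes\mu)(E)\le e^{-2M_h+o(r)}$. By data processing,
$$D(Q\|\mu\otimes\mu)\ge-Q(E)\log(\mu\otimes\mu)(E)-\log2\ge2M_h-o(r).$$
The last assertion follows because the two radii are continuous in $h$ and asymptotic to $h$. ∎

**Proof of Lemma 3.3**

Let $G=\{x:\ell_Q(x,h)\le a\}$. By (G4), there are $Z\sim\mu$ and $Z_1\sim\mu_G$ with $\mathbb E|Z-Z_1|^2\le3\sqrt r$. Given this pair, draw $Z_2$ from $Q(\cdot\mid B(Z_1,h))$. Then
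$$I(Z;Z_2)\le I(Z_1;Z_2)\le\mathbb E\,\ell_Q(Z_1,h)\le a.$$
The variable $Z'=Z_2+[Z-Z_1]$ is within $(1+\varepsilon)h$ of $Z$, and $I(Z;Z')\le a+o(r)$ by (6). ∎

**Proof of Lemma 3.4**

Take a pair admissible for $R_-(h)$ with information at most $R_-(h)+1$, and let $Q$ be its second marginal. By (2) and Markov's inequality,
$$\mu\{x:\ell_Q(x,h)\le R_-(h)+2\}\ge\frac1{R_-(h)+2}\ge\frac cr.$$
Draw $\lceil e^{R_-(h)+2}\rceil$ independent points from $Q$. Each $x$ in this set is within $h$ of one of them with probability at least $1-1/e$. So for some realization, the balls of radius $h$ around these points have a union $A$ with $\mu(A)\ge c/(2r)$.

By (G2), $\mu(A+2r^{1/4}\mathcal H_1)\ge1-e^{-\sqrt r}$. Let $\Gamma_h$ consist of all sums of a drawn point and a centre of the covering of $2r^{1/4}\mathcal H_1$ in Lemma 6.1(a). ∎

**Proof of Theorem 3(i)**

Put $R(h)=\int\ell_\mu(x,h)\,d\mu(x)$. By (2), $R(h)\le R_+(h)\le Cr$. Dereich and Lifshits (2005, Theorem 3.2 and Remark 4.3) proved that $\ell_\mu(x,h)/R(h)\to1$ almost everywhere, provided $\varphi(h)\le C\varphi(2h)$ for small $h$. This holds by (H1). It therefore suffices to show that
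$$R_-(h)+cr\le R(h)\le R_+(h)-cr.\tag{12}$$

Let $\xi_j$ be the normalized Karhunen–Loève coordinates and $(e_j)$ the corresponding basis of $\mathcal H$. Write $\mu^x=\mu(\cdot\mid B(x,h))$. Let $m_j(x)$ and $\Sigma_{jk}(x)$ be the means and covariances of the $\xi_j$ under $\mu^x$. The finite-dimensional marginals of $\mu^x$ have log-concave densities with respect to the standard Gaussian law. By the Brascamp–Lieb inequality, $\Sigma(x)$ is therefore an operator on $\ell^2$ with spectrum in $[0,1]$.

By the Cameron–Martin formula, the derivative of $m_j$ along $e_k$ is $(\mathrm{Id}-\Sigma)_{jk}$. As $m_j$ is odd, the Gaussian Poincaré inequality gives
$$\int m_j^2\,d\mu\le\int\big((\mathrm{Id}-\Sigma)^2\big)_{jj}\,d\mu.$$
Let $Z\sim\mu$, and let $Z'$ have conditional law $\mu^Z$. Then
$$\mathbb E\,\xi_j(Z')^2=\int(\Sigma_{jj}+m_j^2)\,d\mu\le1-\int(\Sigma-\Sigma^2)_{jj}\,d\mu.\tag{13}$$

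We next show that much of the spectrum of $\Sigma$ is away from $0$ and $1$. Let $d=\lfloor c_0r\rfloor$, and let $\omega_x$ be the sum of the spectral measures of $\Sigma(x)$ at the first $d$ basis vectors. It has total mass $d$. Since $p\ge2$, we have $\sum_j\lambda_j\Sigma_{jj}\le h^2=r^{-\delta}$. So for $c_0$ small,
$$\int t\,d\omega_x(t)\le h^2/\lambda_d\le d/8,$$
and hence $\omega_x((1/2,1])\le d/4$.

Suppose that the spectral subspace of $[0,\beta]$ contains $k$ orthonormal vectors. The corresponding linear functionals are independent standard normal under $\mu$, and have variances at most $\beta$ under $\mu^x$. The Gaussian maximum entropy bound gives
$$\ell_\mu(x,h)=D(\mu^x\|\mu)\ge\tfrac k2\big(\log(1/\beta)-1\big).$$
The set $\{x:\ell_\mu(x,h)\le2R(h)\}$ has measure at least $1/2$. On this set, a small enough constant $\beta$ forces $k\le d/4$. Hence $\omega_x([0,\beta])\le d/4$ and $\omega_x((\beta,1/2])\ge d/2$ there. Summing (13), we get
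$$\sum_{j\le d}\mathbb E\,\xi_j(Z')^2\le(1-\beta/8)d.$$
If $Q$ is the law of $(\xi_j(Z'))_{j\le d}$ and $\gamma_d$ is the standard Gaussian law, it follows that
$$W_2^2(Q,\gamma_d)\ge d\big(1-\sqrt{1-\beta/8}\big)^2\ge2cr.$$

By (G4),
$$R(h)=I(Z;Z')+D(\mathrm{law}(Z')\|\mu)\ge R_-(h)+\tfrac12W_2^2(Q,\gamma_d).$$
On the other hand, an $h$-self-coupling of $\mu$ with conditional laws $P^x$ has information
$$\int D(P^x\|\mu)\,d\mu(x)=R(h)+\int D(P^x\|\mu^x)\,d\mu(x).$$
Project on the first $d$ coordinates, apply (G4) to the projection of $\mu^x$, and use the convexity of $W_2^2$. The last integral is then at least $\frac12W_2^2(\gamma_d,Q)$. This proves (12). ∎

**Proof of Theorem 3(ii)**

We use a block argument in the manner of Dereich and Scheutzow (2006). Fix a small $h$, and split a Brownian path $Z$ into $k$ independent Brownian paths
$$Z_i(t)=\sqrt k\,\big[Z((i-1+t)/k)-Z((i-1)/k)\big],\qquad0\le t\le1.$$
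Put $v_i=\sqrt k\,Z(i/k)$, $J_i=\lfloor v_i/h^2\rfloor$ and $J=(J_i)_{i\le k}$. As $\mathbb E|J_i-J_{i-1}|\le h^{-2}+1$, we have $H(J)\le Ck\log(1/h)$.

For $R_-$, couple each $Z_i$ independently with some $Z_i'$ within distance $h$, with information at most $R_-(h)+1$. The function equal to $(h^2J_{i-1}+Z_i')/\sqrt k$ on the $i$th block is within $(h+h^2)/\sqrt k$ of $Z$. Extend it by zero to negative times and average it over $[t-\zeta,t]$. The result belongs to $\mathcal F$. For $\zeta$ small enough, it is within $(h+2h^2)/\sqrt k$ of $Z$ with probability at least $1-1/k$. Letting $k\to\infty$ and using (6) and Lemma 6.1(c), we obtain
$$\limsup_{u\to0}u^2R_-(u)\le(h+2h^2)^2\big(R_-(h)+C\log(1/h)\big).$$
Taking the lower limit in $h$ proves that $h^2R_-(h)$ converges.

For $R_+$, apply Lemma 3.1(b) to $G=\{x:|x(1)|\le h^2\}$. Under $\mu_G$, the path $x(t)-tx(1)$ is a Brownian bridge. So the bridge has a self-coupling within $(1+4\varepsilon)h+2h^2$, with information at most $2M_h+o(r)$. Use it independently for the $k$ bridges $Z_i(t)-tZ_i(1)$, which are independent of $(v_i)$. Couple $(v_i)$ with a conditionally independent copy given $J$. This produces a self-coupling of $\mu$ within $((1+4\varepsilon)h+3h^2)/\sqrt k$. Letting $k\to\infty$,
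$$\limsup_{u\to0}u^2R_+(u)\le\big((1+4\varepsilon)h+3h^2\big)^2\big(2M_h+o(r)+C\log(1/h)\big).$$
Take the lower limit in $h$ and apply Corollary 3.2. ∎

**Proof of Theorem 3(iii)**

The allocations used below are those of the mean square problems. For $R_-$ this is reverse water-filling, and the constant is the quantization constant of Luschgy and Pagès (2004). For $R_+$, compare Qian *et al.* (2024) and Serra *et al.* (2025).

Let $Z\sim\mu$ and $x_j=\mathbb E(\xi_j(Z)-\xi_j(Z'))^2$. The $\xi_j(Z)$ are independent standard normal variables, so the Gaussian maximum entropy bound gives
$$I(Z;Z')\ge\sum_ji_-(x_j),\qquad i_-(x)=\tfrac12\log^+(1/x).$$
If also $Z'\sim\mu$, the $j$th coordinates have correlation $\rho_j=1-x_j/2$. Applying the same bound to the linear regression residuals gives
$$I(Z;Z')\ge\sum_ji_+(x_j),\qquad i_+(x_j)=-\tfrac12\log(1-\rho_j^2).$$

For $L>0$, now choose $x_j$ to minimize $i_\pm(x)+L\lambda_jx/2$. In the two cases this means, respectively,
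$$x_j=\min\big(1,1/(L\lambda_j)\big),\qquad\frac{\rho_j}{1-\rho_j^2}=L\lambda_j.$$
Put $\mathcal I=\sum_ji_\pm(x_j)$ and $\mathcal E=\sum_j\lambda_jx_j$. The minimizing property gives $R_\pm(\sqrt{\mathcal E})\ge\mathcal I$.

Let $L\to\infty$ and $d=(c_\delta L)^{1/\alpha}$, so that $L\lambda_j\to u^{-\alpha}$ when $j/d\to u$. By dominated convergence,
$$\mathcal I\sim J_\pm d,\qquad\mathcal E\sim\frac{2J_\pm}{\alpha-1}\,\frac dL.\tag{14}$$
Indeed, in the first case the two integrals are
$$\int_0^1\frac\alpha2\log\frac1u\,du=\frac\alpha2,\qquad\int_0^\infty\min(1,u^{-\alpha})\,du=\frac\alpha{\alpha-1}.$$
In the second case, $u$ and $\rho$ are related by $u^{-\alpha}=\rho/(1-\rho^2)$, and Fubini's theorem gives
$$\int_0^\infty-\tfrac12\log(1-\rho^2)\,du=(\alpha-1)\int_0^\infty(1-\rho)u^{-\alpha}\,du=\int_0^1\Big(\frac\rho{1-\rho^2}\Big)^{1-1/\alpha}d\rho=J_+.$$

Finally, the information $\mathcal I$ is attained by a jointly Gaussian pair with independent coordinate pairs, which is exchangeable in the second case. In both cases $\lambda_jx_j\le1/L$. So $\|Z-Z'\|^2$ has mean $\mathcal E$ and variance at most $2\mathcal E/L=o(\mathcal E^2)$. By Lemma 6.1(c) and (14), for every $\zeta>0$,
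$$R_\pm\big((1+\zeta)\sqrt{\mathcal E}\big)\le(1+o(1))\,\mathcal I.$$
Since $\mathcal E$ is continuous in $L$ and tends to zero, the two bounds and (14) give
$$h^2R_\pm(h)^{\alpha-1}\longrightarrow\frac{2c_\delta}{\alpha-1}J_\pm^{\,\alpha}.$$
As $\alpha-1=\delta=2/\tau$, this is the assertion. ∎
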